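# Overlapping Tours and the Price of Partial Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look for $k$ tours in an $n$-point metric space such that two of them share at most $\alpha n$ edges on average and the longest is as short as possible. For all fixed $k\ge2$ and $0<\alpha\le1$ we determine the asymptotic *price of diversity* of this problem: the limit, as $n\to\infty$, of the worst-case ratio between the longest of the $k$ tours and an optimal tour. We do the same for Hamiltonian paths with prescribed endpoints. Evenly spaced points on a circle or a line turn out to be asymptotically the worst instances. For $k=2$ both prices equal $\max\{\frac{8-4\alpha}{5},\frac{3-\alpha}{2}\}$. We also find the sharp cost threshold above which every large metric instance has exponentially many tours that pairwise share at most $\alpha n$ edges.

**Keywords:** Diverse Solutions · TSP · Path TSP · Price of Diversity

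## 1 Introduction

A planner who asks for several different routes must usually accept that some are longer than the best one. De Berg, López Martínez and Spieksma [1] introduced the *Price of Diversity (PoD)* to measure this loss, and computed it for two edge-disjoint solutions of the Traveling Salesman Problem (TSP). For evenly spaced points on a line or a circle, the price tends to $\frac85$. In general metrics it is $2$ for tours and $3$ for paths.

The instances that force the values $2$ and $3$ have just one or two heavy segments, so the whole price is paid for disjointness at a few places. This suggests a question: *what is the price if the solutions may share a fraction $\alpha$ of their edges?* We answer it for any fixed number of solutions, as the number of vertices grows.

**Our problems and results.** Call $k$ tours or paths on $n$ vertices, not necessarily distinct, *$\alpha$-diverse* if the number of edges shared by two of them, averaged over the $\binom k2$ pairs, is at most $\alpha n$. Call them *strongly $\alpha$-diverse* if every pair shares at most $\alpha n$ edges.

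> **Diverse-Path TSP$_{k,\alpha}$.** The input is a metric graph with distinct vertices $s,t$. Among all $\alpha$-diverse lists of $k$ Hamiltonian $(s,t)$-paths, find one whose longest member is shortest.

> **Diverse-TSP$_{k,\alpha}$.** The input is a metric graph. Among all $\alpha$-diverse lists of $k$ tours, find one whose longest member is shortest.

In Sections 3 and 4 we determine the asymptotic PoD of both problems in general metrics, for all $k\ge2$ and $0<\alpha\le1$. It is an explicit piecewise linear function of $\alpha$. For $k=2$ it equals
$$\max\Big\{\frac{8-4\alpha}{5},\ \frac{3-\alpha}{2}\Big\}$$
for both problems. Thus the bound $\frac85$ holds in all large metric instances as soon as any fixed fraction of the edges may be shared.

Section 5 treats two extremes. The first is $\alpha=0$ on evenly spaced points. There the asymptotic price of $k$ edge-disjoint paths between the two ends of the line is $\frac{k+1}2$, plus $\frac1{k(2k+1)}$ if $k\equiv2,3\pmod4$. This explains $\frac85$ as $\frac32+\frac1{10}$. On the circle the extra term occurs only for $k=2$.

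The second extreme is an unbounded number of solutions, for which we find a sharp threshold. For example, every large metric instance has exponentially many tours of at most twice the optimal cost that pairwise share at most $31\%$ of their edges. With $29\%$, the evenly spaced circle has only boundedly many.

**Related Work.** Edge-disjoint tours of small total cost go back to Krarup [7]. Diverse tours under a length budget have been studied through evolutionary algorithms [4], dynamic programming [6] and sampling [8]; see [5] for a survey of diversity in optimization. These works optimize diversity on a given instance, whereas we ask how much of it every instance must contain.

The closest work is [1], from which we take the framework, the depth of a segment, and the distinction between odd and even tours. It mentions Hamming-type diversity measures, but analyzes only two disjoint solutions and leaves $k>2$ open. Its bound of $\frac85$ is computer-assisted; our proofs are not.

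Bryant, Herke, Maenhaut and Webb [2] study decompositions of circulant graphs on $\mathbb Z$ into two-way infinite Hamiltonian paths. Our notion of an admissible profile is their parity condition. They decompose the graph with edge lengths $1,\dots,k$ when $k\equiv0,1\pmod 4$, which is the infinite counterpart of our value $\frac{k+1}2$. For the other $k$ they use lengths $1,\dots,k-1,k+1$, which corresponds to an excess of $\frac1k$ rather than the optimal $\frac1{k(2k+1)}$. Our forward patterns are juggling patterns [3], and the counting argument in Section 5.2 follows Plotkin's bound for codes [10].

## 2 Preliminaries

**The PoD Framework.** A *metric graph* is a complete graph whose non-negative edge weights obey the triangle inequality. We write $c(\cdot)$ for cost and $\mathrm{OPT}$ for the cost of a single optimal solution, which we assume to be positive. Following [1], $PoD^\infty$ is the limit, as $n\to\infty$, of the supremum over $n$-vertex instances of the optimal value of the diverse problem divided by $\mathrm{OPT}$.

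**Notation.** The *uniform line* $R^1_n$ has vertices $1,\dots,n$, with $s=1$ and $t=n$. The *uniform circle* $S^1_n$ has $n$ evenly spaced vertices on a circle of length $n$, with arc length as distance. A *segment* joins two consecutive vertices. Its *depth* in a set of edges is the number of those edges that cover it.

**Profiles.** A *profile* is a sequence $m_1\ge m_2\ge\cdots$ of non-negative integers with sum $k$. It stands for using every edge of length $d$ exactly $m_d$ times. Its overlap and length per vertex form the point
$$z(m)=(Q(m),D(m))=\Big(\sum_d\binom{m_d}2,\ \sum_d d\,m_d\Big).$$
We call $m$ *admissible* if $D(m)\equiv k\pmod 2$, that is, if $m_2+m_4+\cdots$ is even. An inadmissible profile has $m_2\ge1$.

A *twist* of $m$ is a pair $a,r\in\{1,\dots,k+1\}$ with $m_r\ge1$ and $a+r\ge3$. It stands for adding an edge of length $a$ and removing one of length $r$, once every $a+r$ vertices. Its point is
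$$z(m,a,r)=z(m)+\frac{(m_a-m_r+1,\ a-r)}{a+r}.$$

Let $\mathcal A_k$ be the convex hull of all points $z(m)$. Let $\mathcal B_k$ be the convex hull of the points $z(m)$ with $m$ admissible and the points $z(m,a,r)$ with $m$ inadmissible. For $\alpha\ge0$ define
$$\psi_k(\alpha)=\min\Big\{\tfrac Dk:(Q,D)\in\mathcal A_k,\ Q\le\alpha\tbinom k2\Big\},$$
$$\varphi_k(\alpha)=\min\Big\{\tfrac Dk:(Q,D)\in\mathcal B_k,\ Q\le\alpha\tbinom k2\Big\}.$$
Both functions are continuous, non-increasing and piecewise linear.

Since $m_r-1\le Q(m)$, a twist has $Q\ge\frac23Q(m)$. So $Q=0$ is reached only by the profile with $k$ ones and by its twists with $a=k+1$, of which $r=k$ is the cheapest. Hence $\psi_k(0)=\frac{k+1}2$ and
$$\varphi_k(0)=\begin{cases}\frac{k+1}2&\text{if }k\equiv0,1\pmod4,\\[2pt] \frac{k+1}2+\frac1{k(2k+1)}&\text{if }k\equiv2,3\pmod 4.\end{cases}\tag{1}$$

For $\tau>0$, give the *slot* $(d,j)$, with $d\ge1$ and $j\ge0$, the price $d+\tau j$. A profile occupies the slots with $j<m_d$, and their total price is $D(m)+\tau Q(m)$. Prices increase strictly in both $d$ and $j$, so every choice of $k$ cheapest slots is a profile. We call these profiles *$\tau$-optimal*.

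## 3 The Price of Diversity of Diverse-Path TSP

**Theorem 1.** *Let $k\ge2$ and $0<\alpha\le1$. In general metrics, $PoD^\infty(\text{Diverse-Path TSP}_{k,\alpha})=\varphi_k(\alpha)$. The value is the same if the paths must be strongly $\alpha$-diverse.*

For $k=2$, the lower boundary of $\mathcal B_2$ has corners $(0,\frac{16}5)$, $(\frac13,\frac83)$ and $(1,2)$. This gives the formula in the introduction.

Section 3.1 proves the lower bound on the uniform line. Section 3.2 matches it with periodic graphs on $\mathbb Z$, and Section 3.3 carries these over to arbitrary metrics.

### 3.1 A Lower Bound

We compare a given solution with an optimal profile. If the profile has the wrong parity, the two must differ above every segment.

An *arc* of $S^1_n$ is given by a starting vertex and a length in $\{1,\dots,n-1\}$. For a multiset $X$ of arcs with multiplicities $x_e$, put $D_X=\frac1n\sum_e|e|x_e$ and $Q_X=\frac1n\sum_e\binom{x_e}2$.

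**Lemma 1.** *Let $n>k$, and let $X$ consist of $kn$ arcs with $Q_X\le\alpha\binom k2$. Then $D_X\ge k\psi_k(\alpha)$. If the depth of every segment in $X$ is congruent to $k$ modulo $2$, then $D_X\ge k\varphi_k(\alpha)$.*

*Proof.* By linear programming duality, it suffices to show for each $\tau>0$ that $D_X+\tau Q_X$ is at least the minimum of $D+\tau Q$ over $\mathcal A_k$, respectively $\mathcal B_k$.

Let $m$ be $\tau$-optimal, and let $Y$ contain each arc of length $d$ exactly $m_d$ times. We get $X$ from $Y$ by adding and removing equally many arcs, with no arc both added and removed. Pair the added arcs with the removed ones arbitrarily.

Adding an arc of length $a$ raises $n(D+\tau Q)$ by at least $A_a=a+\tau m_a$. Removing one of length $r$ lowers it by at most $B_r=r+\tau(m_r-1)$. These are the prices of a free and an occupied slot, so $A_a\ge B_r$. Hence $D_X+\tau Q_X\ge D(m)+\tau Q(m)$. This proves the first claim, and the second when $m$ is admissible.

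Suppose $m$ is inadmissible, and let
$$\rho=\min\Big\{\frac{A_a-B_r}{a+r}: a\ge1,\ m_r\ge1\Big\}\ge0 .$$
The ratio increases with $a$ for $a\ge k+1$, and it is smaller at $a=r=2$ than at $a=r=1$. So the minimum is attained by a twist.

Every segment has depth $D(m)$ in $Y$ and a depth of the opposite parity in $X$. It is therefore covered by an added or a removed arc, so these arcs have total length at least $n$. Each pair contributes at least $\rho$ times its total length, which gives
$$D_X+\tau Q_X\ge D(m)+\tau Q(m)+\rho.$$
The right side is the value of $D+\tau Q$ at the point of the minimizing twist. ∎

**Corollary 1.** *For $n>k$, the longest of $k$ $\alpha$-diverse Hamiltonian $(s,t)$-paths in $R^1_n$ costs at least $n\varphi_k(\alpha+\frac1n)-1$.*

*Proof.* Wrap the line around $S^1_n$, and close each path by the unit arc from $n$ to $1$. Each path then covers every segment an odd number of times. Apply Lemma 1. ∎

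### 3.2 Periodic Solutions

A *pattern* is a 2-regular graph on $\mathbb Z$ that has no cycle and is invariant under some non-zero translation. Each component is a two-way infinite path. It contains two vertices that are congruent modulo the period, so a non-zero translation maps it onto itself. It therefore runs from $-\infty$ to $+\infty$ and covers every segment an odd number of times.

Consequently all depths have the parity of the number of components, and we call the pattern *odd* or *even* accordingly. An even pattern has depth at least $2$ everywhere. The mean depth of a pattern equals its mean edge length.

We use $+$ for the union of graphs with multiplicities. The *point* $(Q,D)$ of a sum of patterns is defined per vertex as in Section 3.1. So $D$ is the sum of the mean depths, and $Q$ is the sum, over all pairs, of the number of common edges per vertex.

The *step pattern* $U_d$ has all edges of length $d$. The multigraph $G(m)=\sum_dm_dU_d$ has point $z(m)$. For a twist, form $G(m,a,r)$ from $G(m)$ by removing one copy of $(x,x+r)$ and adding one copy of $(x+r,x+r+a)$, for every multiple $x$ of $a+r$. Its point is $z(m,a,r)$. Our goal is to split these multigraphs into odd patterns.

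A pattern is *forward* if its edges are $(x,\pi(x))$ for a bijection $\pi$ with $\pi(x)>x$. Each vertex then has one edge on either side, so the depth is constant. For instance, $U_d$ is forward of depth $d$.

**Lemma 2.** *A sum of two forward patterns of depths $f<f'$ is also a sum of two forward patterns of depths $f+1$ and $f'-1$.*

*Proof.* Let $\pi,\pi'$ be the bijections, $p$ a common period, and $\sigma=\pi^{-1}\pi'$. The mean of $\sigma(x)-x$ is $f'-f>0$. Since $\sigma$ permutes the residues modulo $p$, some $x$ satisfies $\sigma^j(x)=x+qp$ with $j,q\ge1$.

Let $O$ be the orbit of $x$ under $\sigma$. As $\pi(O)=\pi'(O)$, exchanging $\pi$ and $\pi'$ on $O$ gives two forward patterns of period $qp$ with the same sum. Per period, the total length of the first grows by
$$\sum_{i=0}^{j-1}\big(\pi(\sigma^{i+1}(x))-\pi(\sigma^i(x))\big)=qp.$$
So its depth grows by one. ∎

Write $\langle x;d_1,\dots,d_p\rangle$ for the two-way infinite path that passes through $x$ and repeats the steps $d_1,\dots,d_p$ from there. In all our uses it visits every integer exactly once, so it is an odd pattern.

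**Lemma 3.** *Each of the following is a sum of odd patterns:*

1. *the sum of two forward patterns of different even depths;*
2. *the sum of $U_1$ and two forward patterns of the same even depth $f\ge4$;*
3. $2U_2+2U_1$;
4. $2U_2+U_3$.

*Proof.* Part 1 follows from Lemma 2. For part 2, turn the depths $1,f$ into $2,f-1$, and apply part 1 to the depths $2,f$. For part 3, take $\langle x;1,2,-1,2\rangle$ for $x=0,1,2,3$. For part 4, take $\langle0;3,-2,3,-2,3\rangle$ together with $\langle x;2,2,2,2,-3\rangle$ for $x=3,4$. ∎

Consider a list of forward patterns with an even number of even members. The *surplus* of an even depth $f$ is the number of members of depth $f$ minus the number of other even members. It is an even number, and it is positive for at most one $f$. By repeatedly pairing members of the two most frequent even depths, Lemma 3(1) disposes of all even members except a positive surplus.

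**Lemma 4.** *Let $m$ be a profile.*

- *(a) If $m$ is admissible, then $G(m)$ is a sum of $k$ odd patterns.*
- *(b) If $m$ is inadmissible, $f$ is even and $m_f\ge1$, then $G(m)$ is the sum of $U_f$ and $k-1$ odd patterns.*
- *(c) If $m$ is inadmissible, then for every twist, $G(m,a,r)$ is a sum of $k$ odd patterns.*

*Proof.* In (b), set one $U_f$ aside. In both (a) and (b) we then have an even number of even step patterns, at least $m_2-1$ of which are $U_2$. The surplus of a depth larger than $2$ is thus at most $1$, and being even it is not positive. A surplus of depth $2$ is removed by Lemma 3(3), since $m_1\ge m_2$. Part (c) is proved in Appendix A.1. ∎

A *scheme* is a random list $(F_1,\dots,F_k)$ of patterns such that

- it takes finitely many values,
- its distribution is invariant under translation, and
- the parity of each $F_i$ is not random.

Its *cost* is the largest expected mean depth of any $F_i$. Its *overlaps* $\alpha_{ij}$ are the expected numbers of common edges of $F_i$ and $F_j$ per vertex.

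**Corollary 2.** *For each $(Q,D)\in\mathcal B_k$ there is a scheme of $k$ odd patterns with cost $D/k$ and all overlaps equal to $Q/\binom k2$.*

*Proof.* Write $(Q,D)$ as a convex combination of the points that generate $\mathcal B_k$, and pick one of them with the corresponding probability. Split its multigraph by Lemma 4. Order the patterns uniformly at random, and shift them all by the same uniformly random amount modulo a common period. ∎

### 3.3 An Algorithm for General Metrics

The algorithm lays independent samples of a scheme along an optimal solution. It gives up on diversity in a bounded number of heavy places. We describe it for patterns of either parity, since Section 4 needs both.

Let $R\ge2$ bound the edge lengths in the scheme. For $0<\varepsilon\le1$, put $N=\lceil8R^2/\varepsilon\rceil$ and $\eta=\varepsilon^3/(16R^2)$.

**Algorithm Windows**

1. Number the vertices $1,\dots,n$ along an optimal path or tour. Call its edges $(x,x+1)$ segments.
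2. Cut at all segments $(x,x+1)$ with $N\le x\le n-N$ and $x$ in one residue class modulo $N$. This splits the vertices into *windows*. The *zone* of a cut consists of the $R$ vertices on each side of it. Choose the class that minimizes the total weight of the segments inside zones.
3. Call a window *plain* if it is first or last, or if its segments weigh more than $\eta\,\mathrm{OPT}$. In a plain window, solution $i$ takes the edges of $U_1$ if $F_i$ is odd, and those of $U_2$ if $F_i$ is even.
4. In every other window, sample the scheme independently. Solution $i$ takes the edges of $F_i$ that lie inside the window.
5. Using edges inside zones, join the pieces of solution $i$. If $F_i$ is odd, form one path from $1$ to $n$. If $F_i$ is even, form two paths from $\{1,2\}$ to $\{n-1,n\}$.
6. If tours are wanted, add the edge $(n,1)$ in the odd case, and the edges $(1,2)$ and $(n-1,n)$ in the even case.

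**Lemma 5.** *Fix $\varepsilon$ and a scheme with cost $\beta$ and overlaps $\alpha_{ij}$. For all large $n$ and every $n$-vertex metric graph, the algorithm returns tours $T_1,\dots,T_k$ such that, for all $i\ne j$,*
$$\Pr\big[c(T_i)>(\beta+\varepsilon)\mathrm{OPT}\big]\le\varepsilon,\qquad \Pr\big[|T_i\cap T_j|>(\alpha_{ij}+\varepsilon)n\big]\le e^{-\varepsilon^2n/(2N)}.$$
*Each edge used joins vertices at most $2R$ steps apart on the optimal solution. If all patterns are odd, the same holds for Hamiltonian $(s,t)$-paths.*

The proof is in Appendix A.2. For $\varepsilon\le\frac1{2k}$ and large $n$, all the cost and overlap bounds hold simultaneously with positive probability.

*Proof of Theorem 1.* Corollary 1 gives the lower bound. For the upper bound, let $0\le\alpha'<\alpha$. Corollary 2 gives a scheme of odd patterns with cost $\varphi_k(\alpha')$ and overlaps at most $\alpha'$. For small $\varepsilon$, Lemma 5 turns it into strongly $\alpha$-diverse paths of cost at most $(\varphi_k(\alpha')+\varepsilon)\mathrm{OPT}$. Let $\varepsilon\to0$ and $\alpha'\to\alpha$. ∎

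## 4 The Price of Diversity of Diverse-TSP

Unlike a path, a tour may have even depth. We show that one even tour removes the parity obstruction completely, provided that the budget allows a factor of $2$.

**Theorem 2.** *Let $k\ge2$ and $0<\alpha\le1$. In general metrics,*
$$PoD^\infty(\text{Diverse-TSP}_{k,\alpha})=\min\big\{\varphi_k(\alpha),\ \max\{2,\psi_k(\alpha)\}\big\}.$$
*Whenever this minimum equals $\varphi_k(\alpha)$, the value is the same for strongly $\alpha$-diverse tours.*

### 4.1 A Lower Bound

**Lemma 6.** *For $n>k$ and $\alpha\ge0$, the longest of $k$ $\alpha$-diverse tours in $S^1_n$ costs at least $(n-1)\min\{\varphi_k(\alpha),\max\{2,\psi_k(\alpha)\}\}$.*

*Proof.* Represent each edge by a shortest arc. Every vertex has degree two in a tour, so all depths in that tour have the same parity, as observed in [1].

If all $k$ tours are odd, Lemma 1 gives the bound $n\varphi_k(\alpha)$. Otherwise some tour is even. Being connected, it leaves at most one segment uncovered, so it costs at least $2(n-1)$. The bound $n\psi_k(\alpha)$ from Lemma 1 holds in this case too. ∎

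### 4.2 An Algorithm for Diverse-TSP

We run Algorithm Windows on the following scheme, which has at most one even pattern. It is constructed in Appendix B.

**Lemma 7.** *If $0\le\alpha\le1$ and $\psi_k(\alpha)\ge2$, there is a scheme of cost $\psi_k(\alpha)$ whose overlaps have average $\alpha$.*

*Proof of Theorem 2.* Lemma 6 gives the lower bound. The upper bound $\varphi_k(\alpha)$, with strong diversity, follows as in Theorem 1. This settles $k=2$, because $\varphi_2\le\frac85$.

Let $k\ge3$, so that $\psi_k(0)\ge2$. If $\psi_k(\alpha)\ge2$, apply Lemmas 7 and 5 to values $\alpha'<\alpha$ tending to $\alpha$. Otherwise apply them to a value $\alpha'\in[0,\alpha)$ with $\psi_k(\alpha')=2$. Either way we get the upper bound $\max\{2,\psi_k(\alpha)\}$. ∎

## 5 The Price of Disjoint Solutions and of Many Solutions

### 5.1 Disjoint Solutions in $R^1_n$ and $S^1_n$

By [1], Theorems 1 and 2 do not extend to $\alpha=0$ in general metrics. They do extend on evenly spaced points.

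**Theorem 3.** *For $k\ge2$, the asymptotic price of $k$ edge-disjoint Hamiltonian $(1,n)$-paths on the uniform line is the value $\varphi_k(0)$ in (1). For $k\ge3$, the asymptotic price of $k$ edge-disjoint tours on the uniform circle is $\frac{k+1}2$.*

*Proof.* Corollary 1 and Lemma 6 give the lower bounds. Corollary 2 and Lemma 7 give schemes with the claimed cost $\beta$ and zero overlaps. By Lemma 5 there are solutions of cost at most $(\beta+\varepsilon)\mathrm{OPT}$ that pairwise share at most $\varepsilon n$ edges. Their edges have length at most $2R$, and $R$ does not depend on $\varepsilon$.

We repair solutions $2,\dots,k$ in order. We use Ore's theorem [9]: in a graph on $q\ge3$ vertices with minimum degree at least $(q+1)/2$, any two vertices are the ends of a Hamiltonian path.

Split solution $i$ into subpaths with between $4k$ and $8k$ edges each. On the $q>4k$ vertices of a subpath, the edges unused by earlier solutions form a graph of minimum degree at least $q-2k+1\ge(q+1)/2$. So each subpath that shares an edge with an earlier solution can be replaced by one that does not, with the same vertices and ends.

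Each replacement introduces at most $8k$ edges, each of length at most $16kR$. The number $u_i$ of replacements in solution $i$ satisfies $u_i\le\sum_{j<i}(\varepsilon n+8ku_j)$. The extra cost is therefore at most $C\varepsilon n$, where $C$ depends only on $k$ and $R$. Let $\varepsilon\to0$. ∎

### 5.2 Exponentially Many Solutions

Put $\alpha_L=\frac{2(2L+1)}{3L(L+1)}$, which gives the sequence $1,\frac59,\frac7{18},\frac3{10},\dots$. For $L\ge2$ and $\alpha_L\le\alpha\le\alpha_{L-1}$ define
$$\chi(\alpha)=\frac{L+1}2-\sqrt{\frac{(L^2-1)(\alpha L-1)}{12}},$$
and set $\chi(\alpha)=1$ for $\alpha>1$. For example, $\chi(\frac3{10})=2$, and $\chi(\alpha)\sim\frac4{9\alpha}$ as $\alpha\to0$.

**Theorem 4.** *Fix $0<\alpha\le1$ and $\beta\ge1$.*

1. *If $\beta>\chi(\alpha)$, there is a $\gamma>0$ such that, for all large $n$, every $n$-vertex metric graph has $e^{\gamma n}$ distinct, strongly $\alpha$-diverse tours of cost at most $\beta\,\mathrm{OPT}$.*
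2. *If $\beta<\chi(\alpha)$, the size of an $\alpha$-diverse list of tours of cost at most $\beta\,\mathrm{OPT}$ in $S^1_n$ is bounded independently of $n$.*

*The same holds for Hamiltonian $(s,t)$-paths, with $R^1_n$ in place of $S^1_n$.*

We first identify $\chi$ as the value of a convex program.

**Lemma 8.** *The function $\chi$ is continuous. Its value $\chi(\alpha)$ is the minimum of $\sum_d dp_d$ over probability distributions $p$ on the positive integers with $\sum_dp_d^2\le\alpha$. The minimum is attained by a non-increasing $p$ of finite support.*

*Proof.* We may assume $\alpha\le1$. For $\theta\ge2$, let $p_d$ be proportional to $v_d=\max\{\theta-d,0\}$. At $\theta=L+1$ we have $\sum p_d^2=\alpha_L$, so some $\theta\in[L,L+1]$ gives $\sum p_d^2=\alpha$.

By Cauchy–Schwarz, every feasible $p'$ satisfies $\sum(\theta-d)p'_d\le\|v\|_2\sqrt\alpha$, and $p$ attains equality. So $p$ is optimal.

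Write $p_d=\frac1L+y(\frac{L+1}2-d)$ for $d\le L$, and put $V=L(L^2-1)/12$. Then $\alpha=\frac1L+y^2V$ and $\sum dp_d=\frac{L+1}2-yV=\chi(\alpha)$. This holds on each closed interval $[\alpha_L,\alpha_{L-1}]$, so the pieces agree at the endpoints. ∎

*Proof of Theorem 4.* For part 1, choose $\alpha'<\alpha$ with $\chi(\alpha')<\beta$, and approximate its optimal distribution by a non-increasing rational one. This gives an integer $k$ and a profile $m$, with all $m_d$ even, such that $D(m)/k<\beta$ and $\sum(m_d/k)^2<\alpha$.

The profile is admissible, so $G(m)$ is a sum of $k$ odd patterns. Let $F$ be a random translate of a random one of them. Each edge of length $d$ lies in $F$ with probability $m_d/k$. Two independent copies of $F$ therefore form a scheme with cost $D(m)/k$ and overlap $\sum(m_d/k)^2$. Choose $\varepsilon\le\frac14$ smaller than the slack in both inequalities above.

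Run Algorithm Windows on $F$ independently $M=\lfloor e^{\varepsilon^2n/(6N)}\rfloor$ times. The windows are not random, so Lemma 5 applies to every pair of runs. By a union bound, with probability $1-o(1)$ all pairs meet the overlap bound of that lemma. The solutions are then distinct and strongly $\alpha$-diverse. By Markov's inequality, with probability at least $\frac12$ at least half of them cost at most $\beta\,\mathrm{OPT}$.

For part 2, consider $K$ such solutions. Each has $n'\in\{n-1,n\}$ edges, and $\mathrm{OPT}=n'$. Let $x_e$ count the solutions containing the edge $e$, and put $p_d=\sum_{|e|=d}x_e/(Kn')$. There are at most $n'$ edges of each length, so
$$\sum_dp_d^2\le\frac{\sum_ex_e^2}{K^2n'}\le\frac1K+\frac{\alpha n}{n'}.$$
The average cost is $n'\sum dp_d$, so Lemma 8 gives $\beta\ge\chi(\frac1K+\frac{\alpha n}{n'})$. Choose $\delta>0$ with $\chi(\alpha+\delta)>\beta$. For tours we get $K<1/\delta$. For paths we get $K<2/\delta$ as soon as $n>1+2/\delta$. The remaining $n$ admit only boundedly many distinct paths. So for paths part 2 needs one qualification: on these finitely many small instances, repeated paths are counted once. ∎

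## 6 Concluding remarks

We determined the asymptotic price of $k$ $\alpha$-diverse paths or tours in general metrics, for all fixed $k\ge2$ and $0<\alpha\le1$. Our algorithm uses the optimal solution only to order the vertices and to set the weight scale. Started from a $\kappa$-approximate solution, it runs in polynomial time and loses a further factor of $\kappa$.

For strongly diverse tours, our results place the price between the value in Theorem 2 and $\varphi_k(\alpha)$. We do not know it when these two differ. We also leave open the non-asymptotic price, and the number of solutions exactly at the threshold $\beta=\chi(\alpha)$.

## A Proofs of Section 3

### A.1 Proof of Lemma 4(c)

Put $P=a+r$, and let $x$ range over the multiples of $P$. We first apply the twist to a few step patterns and split the result into odd patterns.

*Case 1: $r$ is even and $r\nmid a$.* Apply the twist to one copy of $U_r$. Direct its remaining edges to the right and the added edges to the left. Every vertex then has in-degree and out-degree one, so any cycle is directed.

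No leftward edge covers a segment between $x$ and $x+r$. A cycle would therefore lie within one interval $[x+r,x+P]$, and it would go from $x+r$ to $x+P$ in steps of length $r$. This is impossible, so we have a pattern. The twist changes every depth by one, so the pattern is odd.

*Case 2: $r$ is even and $r\mid a$.* Now the twisted $U_r$ consists of $r-1$ infinite paths, one for each non-zero residue modulo $r$, and the cycles $(x+r,x+2r,\dots,x+P)$. If $a=r$, these cycles are double edges.

Take one copy of $U_1$. For each $u=x+r$, move the edges $(u,u+r)$ and $(u+1,u+r+1)$ from the twisted $U_r$ to $U_1$. Move $(u,u+1)$ and $(u+r,u+r+1)$ the other way.

This splices each cycle into the path of residue $1$, leaving a pattern with $r-1$ components. In $U_1$ it reverses the intervals $[u+1,u+r]$. The reversals do not interfere, since $P\ge r+2$. Both patterns are odd.

*Case 3: $r$ is odd.* If $r=1$, take one copy of $U_1$. If $r\ge3$, take $U_r+U_{r-2}$ and split it into $\langle0;r,2-r\rangle$ and $\langle1;r,2-r\rangle$. For each $x$, one of these patterns contains the subpath $(x,\,x+r,\,x+2,\,x+r+2)$. Replace it by $(x,\,x+2,\,x+r,\,x+r+2)$. As $P\ge3$, these subpaths share at most endpoints within a pattern, so each pattern remains a single path.

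We take the new edges $(x,x+2)$ and $(x+r,x+r+2)$ from one copy of $U_2$. The freed edge $(x,x+r)$ is the one that the twist removes. Let $F$ consist of the rest of $U_2$, the freed edges $(x+2,x+r+2)$, and the added edges $(x+r,x+P)$.

The rest of $U_2$ falls into runs, some of which may be single vertices. For each $x$, one run starts at $x+2$ and another at $x+r+2$. If $P$ is even, they end at $x+P$ and $x+P+r$, respectively. If $P$ is odd, these ends are interchanged.

In both cases $F$ leads from $x+r$ to $x+P$, backwards along one run, across the freed edge, and forwards along the other run to $x+P+r$. So $F$ is a single infinite path, and hence an odd pattern.

*The remaining step patterns.* Each case used exactly one even step pattern and at most one $U_1$. As in part (b), only a surplus of depth $2$ can remain.

If the even pattern used was $U_2$, the surplus is at most $m_2-1\le m_1-1$, and Lemma 3(3) removes it. Otherwise $r\ge4$ is even, so a copy of $U_3$ is unused. We remove one surplus pair by Lemma 3(4), and the at most $m_2-2$ other copies by Lemma 3(3). ∎

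### A.2 Proof of Lemma 5

*Step 5 is possible.* The first and last windows have between $N$ and $2N$ vertices, and the others have $N>2R$. The restriction of a pattern to a window consists of paths, possibly single vertices. Their ends lie among the first $R$ or the last $R$ vertices. Call such a path *crossing* if it has one end on each side.

All pattern edges covering the segment after the $R$-th vertex lie inside the window. A path covers that segment an odd number of times exactly when it is crossing. So each component of the pattern contributes an odd number of crossing paths. Their total number is thus positive and has the parity of the pattern.

A non-crossing path can be attached to an end of a crossing one. Three crossing paths can be joined into one by going right, left and right again. Both operations use only edges inside zones, and neither is needed in a plain window. We end with one crossing path per window in the odd case and two in the even case. We link these across the cuts, again inside zones. Step 6 then yields tours, and the bound of $2R$ steps per edge is clear.

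*Cost.* By the triangle inequality, an edge costs at most the total weight of the segments it covers. Averaging over the residue classes in Step 2 shows that the zones weigh at most $2R\,\mathrm{OPT}/N$ together. A solution has at most $2R$ edges inside each zone. So Step 5 costs at most $4R^2\mathrm{OPT}/N\le\varepsilon\,\mathrm{OPT}/2$.

Steps 3 and 6 cover each edge of the optimal solution that they involve at most once in the odd case, and at most twice in the even case. In both cases this is at most $\beta$ times.

In Step 4, a window of weight $W\le\eta\,\mathrm{OPT}$ contributes at most $2RW$. By translation invariance, it contributes at most $\beta W$ in expectation. The windows are independent. Hence the cost of Steps 3, 4 and 6 has mean at most $\beta\,\mathrm{OPT}$ and variance at most $4R^2\eta\,\mathrm{OPT}^2$. By Chebyshev's inequality, it exceeds $(\beta+\frac\varepsilon2)\mathrm{OPT}$ with probability at most $16R^2\eta/\varepsilon^2=\varepsilon$.

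*Overlap.* At most $2Rn/N\le\varepsilon n/4$ common edges of $T_i$ and $T_j$ lie inside zones. There are at most $2+1/\eta$ plain windows, so these and Step 6 contribute $O(1)$ common edges.

All other common edges come from Step 4. Their number is bounded by a sum of at most $n/N$ independent variables in $[0,N]$, with total mean at most $\alpha_{ij}n$. By Hoeffding's inequality, this sum exceeds $(\alpha_{ij}+\frac\varepsilon2)n$ with probability at most $e^{-\varepsilon^2n/(2N)}$. ∎

## B Proof of Lemma 7

Put $\beta=\psi_k(\alpha)$ and $z=(\alpha\binom k2,k\beta)$. The lower boundary of $\mathcal A_k$ decreases strictly from $Q=0$ to $Q=\binom k2$. So $z$ lies on a side $\Sigma$ of $\mathcal A_k$ that minimizes $D+\tau Q$ for some $\tau>0$. If $z\in\mathcal B_k$, we are done by Corollary 2. Assume that $z\notin\mathcal B_k$.

Let $\theta$ be the price of the $k$-th cheapest slot, and call the $g$ slots of price $\theta$ *tied*. They have distinct lengths. The $\tau$-optimal profiles consist of all cheaper slots and any $h$ tied ones, for a fixed $h$ with $0<h<g$. We measure distances along $\Sigma$ by the coordinate $D$.

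**Claim 1.** *The point $z$ is at distance less than $1$ from an endpoint $z(m)$ of $\Sigma$ with $m$ inadmissible.*

*Proof.* Consider an inadmissible endpoint $z(m)$. Take an occupied tied slot of length $r$ and a free one of length $a$. Exchanging them gives another point of $\Sigma$, and $z(m,a,r)$ lies a fraction $\frac1{a+r}$ of the way to it. So $z(m,a,r)\in\Sigma\cap\mathcal B_k$, at distance $\frac{|a-r|}{a+r}<1$ from $z(m)$. Admissible endpoints lie in $\mathcal B_k$ themselves. The claim follows from the convexity of $\mathcal B_k$. ∎

Fix this $m$, and let $L$ be the largest length it uses. The integer $D(m)$ exceeds $k\beta-1$, so $D(m)\ge2k$. Hence $\theta\ge L\ge3$.

**Claim 2.** $\beta\le\frac{L+1}2$.

*Proof.* We have
$$\frac{k(L+1)}2-D(m)=\sum_{j<L}(m_j-m_{j+1})\frac{j(L-j)}2 .$$
If $m_1,\dots,m_L$ are not all equal, this is at least $1$, and Claim 1 finishes the proof.

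Suppose they all equal $q\ge2$. Comparing the occupied slot $(L,q-1)$ with the free slots $(L+1,0)$ and $(1,q)$ gives $\tau\le1$ and $\tau\ge L-1$, a contradiction. If they all equal $1$, then $L=k$ and $\beta\le\psi_k(0)=\frac{L+1}2$. ∎

**Claim 3.** *There is a point $z'\in\Sigma$ at distance $2$ from $z(m)$. It is the point of a sum of $k-1$ odd patterns and one pattern of constant depth $2$.*

*Proof.* The length of $\Sigma$ is an integer, and it is at least $h(g-h)$. It can equal $1$ only if $g=2$ and the two tied lengths are consecutive. In that case $1/\tau$ is an integer, so every length up to $\theta$ has a tied slot. This gives $g\ge3$, a contradiction. So $z'$ exists.

Move between the endpoints of $\Sigma$ by exchanging one tied slot at a time. Some exchange, say of length $r$ for length $a$, reaches or passes $z'$. Let $b$ be the profile, of sum $k-1$, formed by the slots that this exchange keeps. As $\theta>2$, we have $b_1\ge b_2\ge1$.

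By repeated use of Lemma 2, $U_r+U_a$ contains a forward pattern $J$ of any integer depth between $r$ and $a$. The point of $G(b)+J$ is a convex combination of those of $G(b)+U_r$ and $G(b)+U_a$, weighted by the frequencies of the two lengths in $J$. We can therefore choose $J$ so that this point is $z'$.

The sum of the $k$ depths is then $D(m)\pm2\not\equiv k\pmod 2$, so the number of even patterns is odd. Set aside $J$ if it has depth $2$, and one copy of $U_2$ otherwise.

Among the remaining patterns, those of depth $2$ are $b_2$ or $b_2-1$ copies of $U_2$. A surplus of them is removed by Lemma 3(3). The surplus of an even depth $f\ge4$ is at most $(b_f+1)-(b_2-1)\le2$, and it is removed by Lemma 3(2). ∎

By Claim 1, $z=(1-\lambda)z(m)+\lambda z'$ with $0\le\lambda<\frac12$. We build the scheme as follows.

- With probability $\lambda$, use the patterns of Claim 3, and let $F_1$ be the even one.
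- Otherwise split $G(m)$ by Lemma 4(b), with $F_1=U_2$ or $F_1=U_f$. Here $f\ge L-1$ is the largest even number not exceeding $L$.

By varying the probability of choosing $U_f$, the expected depth of $F_1$ takes every value from $2$ up to
$$(1-\lambda)f+2\lambda\ \ge\ \frac{f+2}2\ \ge\ \frac{L+1}2 .$$
By Claim 2 we can make it equal to $\beta$.

Finally, assign the odd patterns to $F_2,\dots,F_k$ in a uniformly random order, and apply a common random translation. The expected point is $z$. So the overlaps have average $\alpha$, and each of $F_2,\dots,F_k$ has expected mean depth $(k\beta-\beta)/(k-1)=\beta$. ∎
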